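# Semidefinite Rounding and Sharp Bounds for the Minimum Set Cover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saket and Sviridenko approximate weighted Set-Cover within $(k-1)(1-\alpha)+1$, where $\Delta$ bounds the set sizes, $k$ bounds the number of sets containing an element, and $\alpha=\Delta^{-1/(k-1)}$. We give a randomized algorithm with a smaller expected ratio for every $k\ge2$, once $\Delta$ is large. For $k$ up to about $\ln\Delta/\ln\ln\Delta$ the ratio is $k-(1-o(1))k\ln\ln\Delta/\ln\Delta$. For larger $k$ it is $(k-1)(1-\alpha)+\gamma\alpha+o(1)$, where $\gamma$ is Euler's constant.

Assuming the Unique Games Conjecture and NP $\not\subseteq$ BPP, the ratio is optimal up to an additive $o(1)$ for all $k\le(1-\varepsilon)\ln\Delta/\ln\ln\ln\Delta$, and up to an additive $O(\ln\ln\Delta)$ for $k=O(\ln\Delta)$. For small $k$, including vertex cover in graphs, the error is $o(k/\ln\Delta)$.

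## 1 Introduction

An instance of Set-Cover consists of sets $S_1,\dots,S_m\subseteq[n]$ with weights $w_j\ge0$, and asks for a cheapest subfamily whose union is $[n]$. We assume that every set has at most $\Delta$ elements and that every element lies in at most $k$ sets.

The classical guarantees are $k$ [3, 7] and the harmonic number $H_\Delta$ [4]. Improving on Krivelevich [13] and Okun [17], Saket and Sviridenko [19] interpolated between these bounds by LP rounding. Writing
$$t=\ln\Delta,\qquad \alpha=e^{-t/(k-1)},$$
their ratio is $(k-1)(1-\alpha)+1$. They left open whether it is optimal when $k\approx\ln\Delta$.

Our bounds involve one more quantity. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $Q=1-\Phi$. Define $\tau>0$ by $\tau=t\varphi(\tau)$, and put $\eta=\tau^2/(2t)$ and $\beta=\eta+Q(\tau)$. Taking logarithms in the equation for $\tau$, and using $Q(\tau)\sim\varphi(\tau)/\tau=1/t$, gives
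$$\beta=\frac{\ln t-\frac12\ln\ln t+1-\ln(2\sqrt\pi)+o(1)}{t}.\tag{1}$$
Thus $e^{-t\beta}=\Theta(\beta/\sqrt{\ln t})$, and so
$$\alpha=o(\beta)\ \text{ if } k\le1/\beta,\qquad k\alpha=\Omega(1/\sqrt{\ln t})\ \text{ if } k\ge1/\beta.\tag{2}$$
All asymptotics refer to $\Delta\to\infty$ and are uniform over the stated range of $k$. In a range $k\le Ct$, the implied constants may depend on the constant $C$.

**Our Results.** We improve the ratio of [19] for every $k$ and all large $\Delta$. Under the assumptions stated below, we show that the new ratio is sharp in a wide range of $k$.

**Approximation Algorithm.** In Section 2 we obtain the expected ratios
$$k-k\beta+O(k\beta^2)\quad\text{for }k\le1/\beta,\qquad (k-1)(1-\alpha)+\gamma\alpha+o(1)\quad\text{for }k\ge1/\beta.$$
In the first range, (2) shows that our saving over $k$ exceeds that of [19] by an unbounded factor. In the second range we gain $1-\gamma\alpha-o(1)>0.42$, and for $k=o(\ln\Delta)$ the whole "$+1$" disappears.

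The closest earlier algorithm is Halperin's [6], which uses Gaussian threshold rounding as in [8]. For graphs ($k=2$) it has ratio $2-(2-o(1))\ln t/t$. Semidefinite rounding for 3-uniform hypergraphs appears in [14]. We replace the threshold by a truncated exponential. This reduces the analysis to one variable and allows $k$ to grow as fast as $\ln\Delta$. The scheme of rounding and then repairing follows [19].

**Integrality Gap.** In Section 3 we apply the usual random construction with additive precision. It shows that for $k\le(1-\varepsilon)t/\ln\ln t$ our ratio is strictly below the integrality gap of the LP used in [19].

**Hardness of Approximation.** Let $\rho^*(k,\Delta)$ be the infimum of the expected ratios achievable in randomized polynomial time when $k$ and $\Delta$ are constants. In Section 4 we bound $\rho^*$ from below, assuming NP $\not\subseteq$ BPP and the Unique Games Conjecture (UGC) [10]. A proof of the UGC has recently been announced [18]. Figure 1 collects the results. For example, under these assumptions, if $k=o(t/(\ln t\,\ln\ln t))$ then
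$$\rho^*(k,\Delta)=k-\frac{k}{\ln\Delta}\Big(\ln\ln\Delta-\tfrac12\ln\ln\ln\Delta+1-\ln(2\sqrt\pi)+o(1)\Big).$$

| Range of $k$ | Approximation ratio | Hardness factor |
|---|---|---|
| $k=o(t/(\ln t\,\ln\ln t))$ | $k-k\beta+O(k\beta^2)$ | $k-k\beta-o(k/t)$ |
| $k\le1/\beta$ | $k-k\beta+O(k\beta^2)$ | $k-(1+o(1))k\beta$ |
| $1/\beta\le k\le(1-\varepsilon)t/\ln\ln t$ | $(k-1)(1-\alpha)+o(1)$ | $(k-1)(1-\alpha)-o(1)$ |
| $k=\Theta(t)$ | $(k-1)(1-\alpha)+\gamma\alpha+o(1)$ | $(k-1)(1-\alpha)-\alpha\ln t-O(1)$ |

*Fig. 1. Consequences of Theorems 1 and 3, with $t=\ln\Delta$ and fixed $\varepsilon>0$. The last column assumes the UGC and NP $\not\subseteq$ BPP.*

Without a bound on $\Delta$, the factor $k-\varepsilon$ is hard under the UGC [12], and a proof for $k\ge4$ that avoids the UGC is given in [9]. Without a bound on $k$, Trevisan [21] proved hardness $t-O(\ln t)$. For $k=\Theta(t)$, the factor in [19] is $\Omega(t/\ln^2t)$, under a different assumption and with $\Delta$ polynomial in $n$. For graphs, Austrin, Khot and Safra [1] proved UGC-hardness $2-(2+o(1))\ln t/t$, which the formula above refines.

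For hypergraphs with small $k$, the ratio stated in [6] is $k-(1-o(1))k(k-1)\ln t/t$. For fixed $k\ge3$ that statement is incompatible with Theorem 3 under its assumptions. We have not re-examined the proof in [6], and nothing here depends on it.

## 2 Approximation Algorithm

In an integral cover, the number $Z$ of chosen sets containing a given element satisfies $(Z-1)(k-Z)\ge0$. This gives the following relaxation, in which $v_0$ is a unit vector and $Z_i=\sum_{j:i\in S_j}v_j$:
$$\min\sum_j w_jx_j\quad\text{s.t.}\quad x_j=\langle v_0,v_j\rangle=\|v_j\|^2\ \ \forall j\in[m],\qquad \langle Z_i-v_0,\;kv_0-Z_i\rangle\ge0\ \ \forall i\in[n].$$
Let $SDP^*$ be its value. As usual, we ignore the exponentially small error incurred in solving it.

We have $x_j\in[0,1]$. With $s_i=\sum_{j:i\in S_j}x_j$, the constraint for element $i$ reads $\|Z_i-s_iv_0\|^2\le(s_i-1)(k-s_i)$. Hence $s_i\ge1$, so $x$ is a fractional cover, and
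$$\|Z_i-s_iv_0\|^2\le(k-1)(s_i-1).\tag{3}$$

The rounding has real parameters $\mu\ge A>0$.

1. Draw a standard Gaussian vector $\mathbf g$ and put $G_j=\langle\mathbf g,v_j-x_jv_0\rangle$.
2. Independently given $\mathbf g$, omit each $S_j$ with probability
$$\min\Big\{1,\ \exp\Big(-A-\mu(kx_j-1)+\sqrt{\tfrac{2\mu k}{k-1}}\;G_j\Big)\Big\},$$
and choose it otherwise.
3. Cover the remaining elements with the greedy algorithm.

For $k\gg t$ we use independent rounding in Step 2 instead.

**Theorem 1.** *There is a randomized polynomial time algorithm whose expected cost is at most $SDP^*$ times*

*(a) $k-k\beta+O(k\beta^2)$, for every $k\ge2$;*

*(b) $(k-1)(1-\alpha)+\gamma\alpha+o(1)$, for every $k\ge1/\beta$. If also $k\le Ct$, the error term is $O(\ln^2k/k)$.*

We first bound the cost of Step 3. Suppose a random family omits $S_j$ with probability $q_j$ and misses each element with probability at most $\pi$. Let $Y_j$ be the number of uncovered elements of $S_j$. By Chvátal's theorem [4], the greedy algorithm pays at most $\sum_jw_jx_jH_{Y_j}$, where $H_0=0$.

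For integers $K,Y\ge1$ we have $H_Y\le H_K-1+Y/K$, and $Y_j\ge1$ only if $S_j$ was omitted. So for every integer $K\ge1$ the total expected cost is at most
$$\sum_jw_j\Big[1-q_j+x_j\Big((H_K-1)q_j+\frac{\Delta\pi}{K}\Big)\Big].\tag{4}$$

In our rounding $G_j$ has variance $x_j(1-x_j)$. Thus $q_j=q(x_j)$, where, for a standard normal $g$,
$$q(x)=\mathbb E\min\{1,e^{-A-\mu(kx-1)+\sigma g}\},\qquad \sigma^2=\frac{2\mu k}{k-1}\,x(1-x).$$

**Lemma 1.** *For every integer $K\ge1$, the expected cost is at most $SDP^*$ times*
$$\sup_{0<x\le1}\Big\{\frac{1-q(x)}x+(H_K-1)q(x)\Big\}+\frac{\Delta e^{-kA}}K.$$

*Proof.* Suppose element $i$ lies in $k_i\le k$ sets. Bound each omission probability by its exponential and multiply. By (3), the probability that Step 2 misses $i$ is at most
$$\exp\big(k_i(\mu-A)-\mu ks_i+\mu k(s_i-1)\big)\le e^{-kA},$$
since $\mu\ge A$. For the same reason $q(0)=1$, so sets with $x_j=0$ contribute nothing to (4). Now apply (4). ∎

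*Proof of Theorem 1(a).* Take $K=1$, $A=(t+2\ln t)/k$ and $\mu=A/\eta$. Then $\Delta e^{-kA}=t^{-2}$. Write $kx=1+y$. By Lemma 1 it suffices to show
$$1-q(x)\le(1+y)\big(1-\beta+O(\beta^2)\big).\tag{5}$$
This is trivial for $y\ge2\beta$, so let $-1<y<2\beta$. Put $h=(1+y)(1-\frac y{k-1})$, so that $\sigma^2=2\mu h/k$. A set is certainly omitted when $\sigma g\ge A+\mu y$. Therefore $1-q(x)\le\Phi(\zeta)$, where
$$\zeta=\frac{A+\mu y}\sigma=\frac\tau2\Big(1+\frac y\eta\Big)\sqrt{\frac{kA}{th}}.$$

If $y\ge-\eta$, then $\zeta\ge0$ and $kA/(th)=1+O(\beta)$. Hence $\tau\zeta/t=\eta+y+O(\beta^2)$. The function $Q$ is convex on $[0,\infty)$ and $Q'(\tau)=-\tau/t$, so
$$Q(\zeta)\ge Q(\tau)+2\eta-\frac{\tau\zeta}t=\beta-y-O(\beta^2).$$
This gives (5).

If $-1/4\le y<-\eta$, then $\Phi(\zeta)\le1/2$, and (5) follows.

If $y<-1/4$, then $h\le2(1+y)$ gives $\zeta\le-\sqrt{2/(1+y)}$ for large $\Delta$. By Chebyshev's inequality $\Phi(\zeta)\le(1+y)/2$, which again gives (5). ∎

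*Proof of Theorem 1(b).* First let $1/\beta\le k\le Ct$. Take
$$K=k,\qquad a=(k/\Delta)^{1/(k-1)},\qquad A=\ln(1/a),\qquad \mu=1/a-1\ge A.$$
Then $\Delta e^{-kA}/K=a$ and $A\ge1/(2C)$. Since $a\ge\alpha$, (2) gives $1/(ka)=O(\sqrt{\ln k})$. Put $\rho=(k-1)(1-a)=\Theta(k)$ and $B=H_k-1\le\ln k$. We claim that
$$\frac{1-q(x)}x+Bq(x)\le\rho+aB+O(\ln^2k/k).\tag{6}$$

For $x\ge1/\rho$ the left side is at most $\max\{1/x,B\}\le\rho$. So let $x<1/\rho$. Then $x=O(1/k)$, $Bx=o(1)$ and $\sigma^2\le4x/a$. Define
$$\ell=a+(1-a)\frac{1-(k-1)x}{1-Bx}\le1.$$
The left side of (6) is an affine function of $q(x)$ with slope in $[-1/x,0]$. It equals $\rho+aB$ when $q(x)=\ell$. It is therefore enough to prove
$$q(x)\ge\ell-O(x\ln^2k/k),\tag{7}$$
and we may assume $\ell>0$.

Write $q(x)=\mathbb E\min\{1,zW\}$, where $W=e^{\sigma g-\sigma^2/2}$ has mean one and $z=ae^{-\mu(kx-1)+\sigma^2/2}$. With $u=\ell/a$,
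$$\ln\frac za=\mu\big(1-(k-1)x\big)+\frac{\mu x(1-kx)}{k-1}\ \ge\ (1-Bx)(u-1)-\frac{2x^2}a.\tag{8}$$

*Case $\ell\le\sqrt a$.* Here $x\ge1/(2k)$, since otherwise $\ell>(1+a)/2\ge\sqrt a$. For real $s$ and $0\le b\le1/2$ we have $e^{(1-b)s}\ge1+s-2b^2$. (For $s>0$, use $e^{(1-b)s}\ge1+(1-b)s+s^2/8$.) Taking $b=Bx$ and $s=u-1-4x^2/a$, we get from (8) that $z\ge\ell-(4+2B^2)x^2$. The same bound holds for $z'=\min\{z,\sqrt a\}$.

Let $r=6\ln k/A$. Since $A\le2\ln k$, we have $r\ge1$, so $\min\{1,w\}\ge w-w^r$ for all $w\ge0$. Hence
$$q(x)\ge z'-a^{r/2}\,\mathbb EW^r\ge z'-k^{-3}e^{r^2\sigma^2/2}.$$
Now $r^2\sigma^2=O(\ln^2k/(A^2ka))$. If $a\le k^{-1/2}$, then $A\ge\frac12\ln k$ and this is $O(\sqrt{\ln k})$. Otherwise it is $O(\ln^2k/\sqrt k)$. In both cases $q(x)\ge z'-k^{-2}$, which proves (7).

*Case $\ell>\sqrt a$.* Here $u\ge a^{-1/2}\ge e^{1/(4C)}$, so $u-1-\ln u\ge2cu$ for some $c=c(C)>0$. Also $x/a=o(a^{-1/2})$. By (8),
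$$\ln(z/\ell)-\sigma^2/2\ \ge\ 2cu-Bxu-4x/a\ \ge\ ca^{-1/2}.$$
So $zW\ge\ell$ unless $\sigma g<-ca^{-1/2}$. That event has probability at most $e^{-c^2/(8x)}=O(x^2)$. Thus $q(x)\ge\ell-O(x^2)$, which proves (7).

By (6) and Lemma 1, the ratio is at most $(k-1)(1-a)+aH_k+O(\ln^2k/k)$. We have $(k-1)(a-\alpha)\ge\alpha\ln k$, $a-\alpha=O(\ln k/k)$ and $H_k=\ln k+\gamma+O(1/k)$. The stated bound follows for $k\le Ct$.

Now let $k>Ct$, with $C\ge3$. Take $K=\min\{\lceil k/t\rceil,\Delta\}$ and $a=(K/\Delta)^{1/(k-1)}$. As in [19], choose each $S_j$ independently with probability $\min\{1,k(1-a)x_j\}$. By the AM–GM inequality each element is missed with probability at most $a^k$. After Step 3, (4) bounds the ratio by
$$k(1-a)+H_K\le(k-1)(1-\alpha)+\gamma\alpha+(1-\alpha)(2+\ln K)+1/K.$$
Here we used $k(a-\alpha)\ge\alpha\ln K$ and $H_K\le\ln K+\gamma+1/K$. Since $1-\alpha\le2t/k$, the last two terms are $O(\ln C/C)+1/\Delta$, with an absolute implied constant.

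Neither rounding depends on $C$, and $C$ is arbitrary. Returning the cheaper of the two covers therefore proves (b). ∎

## 3 Integrality Gap

The LP relaxation minimizes $\sum_jw_jx_j$ over fractional covers. We bound its gap by a standard sampling argument (compare [1, 19, 21]), stated in a form that we reuse in Section 4.

Call a random nonempty subset $T\subseteq[m]$ *balanced* if $|T|\le k$ always and $\Pr[j\in T]\le k/m$ for every $j$. Its *sampled instance* has unit weights and is built as follows. Draw $n=\lfloor\Delta m/(2k)\rfloor$ independent copies $T_1,\dots,T_n$ and put $S_j=\{i:j\in T_i\}$. Call $S_j$ *heavy* if $|S_j|>\Delta$, and delete every element that lies in a heavy set. The resulting instance respects both $k$ and $\Delta$.

**Lemma 2.** *Let $a\in(0,1)$ and $\Gamma>0$ satisfy*
$$\Delta\Gamma\ge5ka\ln(e/a).\tag{9}$$
*Suppose $T$ is balanced and $\Pr[T\subseteq I]\ge\Gamma/2$ whenever $|I|\ge am$. If $m$ is large in terms of $k,\Delta,a$, then with probability at least $0.8$ every cover of the sampled instance has at least $(1-a-10e^{-\Delta/6})m$ sets.*

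*Proof.* The probability that some $I$ of size $\lceil am\rceil$ contains no $T_i$ is at most
$$\binom m{\lceil am\rceil}e^{-n\Gamma/2}\le\exp\Big(m\Big(a\ln\frac ea-\frac{\Delta\Gamma}{4k}\Big)+o(m)\Big),$$
which tends to zero as $m\to\infty$. Outside this event, covering all $n$ sampled elements takes at least $(1-a)m$ sets.

By Chernoff's bound a set is heavy with probability at most $e^{-\Delta/6}$. So with probability at least $0.9$ there are at most $10e^{-\Delta/6}m$ heavy sets. Adding them to a cover of the final instance covers all $n$ elements. ∎

Put $L=5(k+2t)$ and $a_0=(L/\Delta)^{1/(k-1)}$. For $k\le Ct$ we have $\alpha\le a_0<1$, and so $k\ln(e/a_0)\le k+2t$. Hence (9) holds with $a=a_0$ and $\Gamma=a_0^k$. Moreover,
$$(k-1)(a_0-\alpha)=\alpha(\ln t+O(1))\qquad\text{for }1/(2\beta)\le k\le Ct.\tag{10}$$

**Theorem 2.** *For $2\le k\le Ct$ and large $\Delta$, the integrality gap of the LP is at least $k(1-a_0-10e^{-\Delta/6})$.*

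*Proof.* Let $T$ be a uniform $k$-subset of $[m]$. For large $m$, Lemma 2 applies with $a=a_0$ and $\Gamma=a_0^k$. The solution $x_j=1/k$ is a fractional cover of value $m/k$. ∎

For $k\le1/\beta$ we have $a_0=O(e^{-t\beta})=o(\beta)$, so the gap is $k-o(k\beta)$. For $1/\beta\le k\le(1-\varepsilon)t/\ln\ln t$ we have $\alpha\ln t=o(1)$, so by (10) the gap is at least $(k-1)(1-\alpha)+1-o(1)$. In both ranges it exceeds the ratio in Theorem 1.

## 4 Hardness of Approximation

In this section we prove the following bounds, which already hold for unit weights.

**Theorem 3.** *Assume the UGC and NP $\not\subseteq$ BPP.*

*(a) For $2\le k\le1/\beta$ we have $\rho^*\ge k-(1+o(1))k\beta$. If $k\le1/(2\beta)$, the $o(1)$ is $O(\frac kt\ln\frac tk)$.*

*(b) For $1/(2\beta)\le k\le Ct$ we have $\rho^*\ge(k-1)(1-\alpha)-\alpha(\ln t+O(1))$.*

The first row of Figure 1 follows because $\frac kt\ln\frac tk=o(1/\ln t)$ in that range. Section 4.1 states a hardness result with no bound on set sizes. Section 4.2 derives Theorem 3 from it, and Section 4.3 proves it.

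### 4.1 A Hardness Result for Dense Instances

For $0<\theta\le1$, let $\Sigma$ be the $k\times k$ matrix with unit diagonal and all other entries equal to $-(1-\theta)/(k-1)$. Its eigenvalues are $\theta$ and $(k-\theta)/(k-1)$, so it is positive definite. For $\xi\sim N(0,\Sigma)$ define
$$J(a_1,\dots,a_k)=\Pr[\xi_i\le\Phi^{-1}(a_i)\text{ for all }i],\qquad\Gamma_\theta(a)=J(a,\dots,a).$$
In particular $\Gamma_1(a)=a^k$.

**Theorem 4.** *Assume the UGC. Fix $k\ge2$, $a\in(0,1)$, $\varepsilon>0$, and a rational $\theta\in(0,1]$ with $p=1/(k-\theta)<1$. Given the distribution of a balanced $T\subseteq[m]$, it is NP-hard to distinguish the following cases.*

*YES CASE: Some subset of $[m]$ of size $pm$ meets $T$ with probability at least $1-\varepsilon$.*

*NO CASE: Every $I\subseteq[m]$ with $|I|\ge am$ contains $T$ with probability at least $\Gamma_\theta(a)/2$.*

### 4.2 Reduction to Set-Cover

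Suppose that $a$ and $\Gamma=\Gamma_\theta(a)$ satisfy (9). Given $T$ from Theorem 4, where $m$ may be assumed large, we output its sampled instance.

**YES Case.** Take the $pm$ given sets and add one set for each element they miss. By Markov's inequality, with probability at least $0.9$ this cover has size at most $(p+10\varepsilon\Delta)m$.

**NO Case.** By Lemma 2, with probability at least $0.8$ every cover has size at least $(1-a-10e^{-\Delta/6})m$.

By repetition, an expected approximation ratio can be attained with high probability at an arbitrarily small loss. Since $\varepsilon$ is arbitrary, our assumptions give
$$\rho^*\ge(k-\theta)(1-a-10e^{-\Delta/6}).\tag{11}$$

*Proof of Theorem 3.* For (b), take $\theta=1$ and $a=a_0$ in (11), and use (10).

For (a), put $h=k/t$ and $\delta=h\ln(1/h)$. In this range $h\le\delta=o(1)$ and $t\delta\ge\ln t$. Suppose first that $k\beta(1+16\delta)\le1$, which holds whenever $k\le1/(2\beta)$. Take $a=Q(\tau)$ and a rational $\theta$ with
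$$k\eta(1+8\delta)\le\theta\le k\eta(1+16\delta)<1.$$

Let $N_0,\dots,N_k$ be independent standard normals and let $\bar N$ be the mean of $N_1,\dots,N_k$. We can realize $\xi$ as
$$\xi_i=\sqrt{\theta/k}\;N_0+\sqrt{\tfrac{k-\theta}{k-1}}\,(N_i-\bar N).$$
With probability at least $(h/5)^k$, all of $|N_1|,\dots,|N_k|$ are at most $h/3$. The second term is then at most $h$ in absolute value. Hence
$$\Gamma_\theta(a)\ge(h/5)^k\,Q(s),\qquad s=(\tau+h)\sqrt{k/\theta}\ge1.$$
We have $s^2/2\le t(1+3\delta)/(1+8\delta)\le t(1-4\delta)$ and $Q(s)\ge e^{-s^2/2}/(6s)$. Therefore
$$\ln(\Delta\Gamma_\theta(a))\ge4t\delta-\ln(6\sqrt{2t})-k\ln(5/h)\ge4t\delta-t\delta-2t\delta\ge\ln(5k).$$
Since $a\ln(e/a)\le1$, condition (9) holds. Now (11) gives
$$\rho^*\ge k-\theta-kQ(\tau)-10ke^{-\Delta/6}\ge k-k\beta(1+17\delta).$$

If instead $k\beta(1+16\delta)>1$, then $k\beta=1-o(1)$. Part (b) and (2) give $\rho^*\ge k-1-o(1)$, as required. ∎

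### 4.3 Proof of Theorem 4

**The test distribution.** Let $\mathcal D$ be the following distribution on $\{0,1\}^k$. With probability $\theta p/(k-1)$ all bits are one. Otherwise exactly one bit, chosen uniformly, is one. Each bit has mean $p$, and two distinct bits have correlation
$$\frac{\theta p/(k-1)-p^2}{p(1-p)}=-\frac{1-\theta}{k-1}.$$
So the correlation matrix of $\mathcal D$ is $\Sigma$. For $\theta=1$ the bits are pairwise independent, as in the tests of [2]. Let $X^1,\dots,X^k\in\{0,1\}^R$ be such that the columns $(X^1_r,\dots,X^k_r)$, $r\in[R]$, are independent samples from $\mathcal D$.

We use the $p$-biased measure on $\{0,1\}^R$. Its Fourier basis is $\chi_S(x)=\prod_{r\in S}\chi(x_r)$, where $\chi(b)=(b-p)/\sqrt{p(1-p)}$. The noise operator $\mathsf T_\lambda$ multiplies $\hat f(S)$ by $\lambda^{|S|}$, and $\mathrm{Inf}_r(f)=\sum_{S\ni r}\hat f(S)^2$. We need two standard facts.

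- *Hypercontractivity* [16, Chapter 10]. For $p,\lambda\in(0,1)$ there is $q\in(2,3]$ such that $\|\mathsf T_\lambda f\|_q\le\|f\|_2$ for all $R$ and $f$.
- *Slepian's inequality* [20]. Since the off-diagonal entries of $\Sigma$ are nonpositive, $J(a_1,\dots,a_k)\le\prod_ia_i$.

The next lemma adapts Neeman's Hessian computation for nonnegative correlations [15] to nonpositive ones. It then uses the discrete induction of De, Mossel and Neeman [5].

**Lemma 3.** *The function $\Gamma_\theta$ is convex. For all $\lambda,\varepsilon_1\in(0,1)$ there is $\kappa>0$, independent of $R$, such that every $f:\{0,1\}^R\to[0,1]$ with $\max_r\mathrm{Inf}_r(\mathsf T_\lambda f)\le\kappa$ satisfies*
$$\mathbb E\prod_{i=1}^k\mathsf T_{\lambda^2}f(X^i)\ge\Gamma_\theta(\mathbb Ef)-\varepsilon_1.$$

*Proof.* Let $F(y)=\Pr[\xi\le y]$, and denote partial derivatives by subscripts. For $i\ne l$ we have $F_{il}\ge0$. Conditioning on $\xi_i$ gives
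$$F_i(y)=\varphi(y_i)\Pr[\xi_l-\Sigma_{il}\xi_i\le y_l-\Sigma_{il}y_i\text{ for all }l\ne i].$$
Differentiating in $y_i$ yields $F_{ii}+y_iF_i=-\sum_{l\ne i}\Sigma_{il}F_{il}$. With $y_i=\Phi^{-1}(a_i)$, the chain rule gives
$$J_{il}=\frac{F_{il}}{\varphi(y_i)\varphi(y_l)}\quad(i\ne l),\qquad J_{ii}=-\frac{\sum_{l\ne i}\Sigma_{il}F_{il}}{\varphi(y_i)^2}.$$
All these second derivatives are nonnegative, so $\Gamma_\theta$ is convex. Moreover, for $b\in\mathbb R^k$,
$$\sum_{i,l}\Sigma_{il}J_{il}b_ib_l=-\sum_{i<l}\Sigma_{il}F_{il}\Big(\frac{b_i}{\varphi(y_i)}-\frac{b_l}{\varphi(y_l)}\Big)^2\ge0.\tag{12}$$

Put $\varepsilon_0=\varepsilon_1/(4k)$ and replace $f$ by $\varepsilon_0+(1-2\varepsilon_0)f$. Influences do not increase. Both the product and $J$ are 1-Lipschitz in each argument, so each side of the desired inequality changes by at most $\varepsilon_1/4$. It remains to prove the inequality for the new $f$ with error $\varepsilon_1/2$.

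Let $M^r_i$ be the conditional expectation of $\mathsf T_{\lambda^2}f(X^i)$ given the first $r$ columns. The vector $M^r$ stays in $[\varepsilon_0,1-\varepsilon_0]^k$, where $J$ has bounded third derivatives. Put $d_r=\sum_{\max S=r}\hat f(S)\chi_S$. Then
$$M^r_i-M^{r-1}_i=\mathsf T_{\lambda^2}d_r(X^i)=b_i\,\chi(X^i_r),$$
where $b_i$ depends only on the first $r-1$ columns.

Expand $J$ around $M^{r-1}$ and average over column $r$. The linear term vanishes, and the quadratic term is nonnegative by (12). So, for a constant $C_1$ independent of $R$,
$$\mathbb EJ(M^r)\ge\mathbb EJ(M^{r-1})-C_1\,\mathbb E|\mathsf T_{\lambda^2}d_r|^3.$$
Since $|\mathsf T_{\lambda^2}d_r|\le1$, hypercontractivity gives
$$\mathbb E|\mathsf T_{\lambda^2}d_r|^3\le\|\mathsf T_{\lambda^2}d_r\|_q^q\le\|\mathsf T_\lambda d_r\|_2^q\le\kappa^{(q-2)/2}\|d_r\|_2^2.$$
Sum over $r$, and use $\sum_r\|d_r\|_2^2\le1$ and Slepian's inequality. We obtain
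$$\mathbb E\prod_iM^R_i\ge\mathbb EJ(M^R)\ge\Gamma_\theta(\mathbb Ef)-C_1\kappa^{(q-2)/2}.$$
A small enough $\kappa$ completes the proof. ∎

**The reduction.** The composition with Unique Games follows the pattern of [11]. A unique game is a bipartite multigraph $(U,V,E)$ with a permutation $\pi_e$ of $[R]$ on each edge. A labeling $\Lambda$ satisfies $e=(u,v)$ if $\pi_e(\Lambda(v))=\Lambda(u)$. The UGC states that for every $\delta_0>0$ there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\delta_0$ from games of value at most $\delta_0$.

Choose $\lambda\in(0,1)$ rational with $k(1-\lambda^2)\le\varepsilon/2$. Put $\varepsilon_1=\Gamma_\theta(a)/4$ and take $\kappa$ from Lemma 3. Finally, choose
$$\delta_0\le\min\{\varepsilon/(2k),\ \varepsilon_1\kappa^2(1-\lambda)/4\}.$$
Generate $k$ pairs in $V\times\{0,1\}^R$ as follows.

1. Pick $u\in U$ with probability proportional to its degree. Pick independent uniform edges $e_i=(u,v_i)$ at $u$, for $i\in[k]$.
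2. Draw $X^1,\dots,X^k$. Obtain $\tilde X^i$ from $X^i$ by resampling each bit from the $p$-biased distribution, independently with probability $1-\lambda^2$.
3. Output the pairs $(v_i,\tilde X^i\circ\pi_{e_i})$, where $(x\circ\pi)_r=x_{\pi(r)}$.

Each pair has the same law $\nu$, under which $v$ is chosen proportionally to its degree and $x$ is independent and $p$-biased. As $p$ is rational, there is a polynomially bounded $m$ for which every $m\nu(v,x)$ is an integer. Make $m\nu(v,x)$ copies of $(v,x)$, and identify the set of all copies with $[m]$. Let $T$ consist of one independently and uniformly chosen copy of each output pair. Each of these $k$ copies is uniform on $[m]$, so $T$ is balanced.

**YES Case.** Let $\Lambda$ satisfy at least a $1-\delta_0$ fraction of the edges. Take all copies of the pairs $(v,x)$ with $x_{\Lambda(v)}=1$. There are $pm$ of them. Every column contains a one, so these copies meet $T$ whenever all $e_i$ are satisfied and no bit of column $\Lambda(u)$ is resampled. This fails with probability at most $k\delta_0+k(1-\lambda^2)\le\varepsilon$.

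**NO Case.** Let $|I|\ge am$, and let $f_v(x)$ be the fraction of the copies of $(v,x)$ that lie in $I$. Put $f_u(x)=\mathbb E_{e=(u,v)}f_v(x\circ\pi_e)$. Then $\mathbb E_u\mathbb Ef_u\ge a$, and
$$\Pr[T\subseteq I]=\mathbb E_u\,\mathbb E\prod_i\mathsf T_{\lambda^2}f_u(X^i).$$

Call $u$ *influential* if $\mathrm{Inf}_r(\mathsf T_\lambda f_u)>\kappa$ for some $r$, and label it with such an $r$. Influences are convex and at most one. So at least a $\kappa/2$ fraction of the edges $e=(u,v)$ at such a $u$ have $\mathrm{Inf}_{\pi_e^{-1}(r)}(\mathsf T_\lambda f_v)\ge\kappa/2$.

The influences of $\mathsf T_\lambda f_v$ sum to at most $1/(1-\lambda)$. Hence at most $2/(\kappa(1-\lambda))$ coordinates have influence at least $\kappa/2$. Label $v$ with a uniformly random one of them, if any exists. In expectation, this labeling satisfies a fraction at least $\Pr[u\text{ is influential}]\cdot\kappa^2(1-\lambda)/4$ of the edges. By the choice of $\delta_0$, it follows that $\Pr[u\text{ is influential}]\le\varepsilon_1$.

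Apply Lemma 3 to every other $u$. Since $\Gamma_\theta$ is convex and increasing,
$$\Pr[T\subseteq I]\ge\mathbb E_u\Gamma_\theta(\mathbb Ef_u)-2\varepsilon_1\ge\Gamma_\theta(a)-2\varepsilon_1=\Gamma_\theta(a)/2.$$
This proves Theorem 4. ∎

### 4.4 Limitations

For $k=\Theta(\ln\Delta)$ our bounds still differ by $\alpha\ln\ln\Delta+O(1)$. The loss comes from the union bound in Lemma 2, and we do not know which side can be improved. For $k\gg\ln^2\Delta$ the ratio in Theorem 1(b) is $H_\Delta+o(1)$, so there it improves on [19] but not on the greedy algorithm. Finally, our lower bounds treat $k$ and $\Delta$ as constants, and they do not address the case where $\Delta$ is polynomial in $n$.
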